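# A Small Case-Specific Adjustment Always Helps: Inadmissibility of Regression Quantiles Under Normal Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, MacEachern and Jung (2012) rounded the corner of the check loss by giving every case its own $\ell_2$-penalized parameter. In their simulations, mean squared error generally fell as the adjustment grew from zero. We show that for normal covariates this is an exact finite-sample law, whatever the errors, provided that they are independent of the covariates. The risk has a strictly negative derivative at zero adjustment for median regression without an intercept in any dimension, and for the slope of any regression quantile with one covariate. Moreover, a single scale-equivariant choice of the penalty lowers the mean squared error for all error vectors at once. With an intercept and several covariates, both results hold at every quantile level if the adjustment is switched on by a simple check of the data. Hence the slopes of standard quantile regression are inadmissible. So is basis pursuit with Gaussian measurements.

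For median regression, the gain persists when the dimension is proportional to the sample size. Under normal errors, accuracy is monotone along the entire ridge penalty path. The same holds for the support vector machine with two normal classes, where the squared hinge loss is optimal among decreasing convex losses at every sample size.

## 1. Introduction

Quantile regression (Koenker and Bassett, 1978) owes its robustness to the linear growth of its loss. The corner of the loss has a separate effect: it forces the fit to pass exactly through a few cases. Lee, MacEachern and Jung (2012), hereafter LMJ, relaxed this by adding a parameter for each case and penalizing its square. Across many error distributions, they observed that mean squared error first decreases as the adjustment grows. For the median with normal errors, it decreased throughout. They also found gains for the support vector machine.

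These observations suggest a question. Can the errors be chosen so that a small adjustment does harm? Natural candidates include Laplace errors, for which median regression is maximum likelihood, and errors that are mostly zero, for which it is often exact.

Existing theory does not settle the question. LMJ proved that a vanishing adjustment leaves the limiting distribution unchanged. Second-order gains from smoothing go back to Azzalini (1981) and Falk (1984). Kaplan and Sun (2017) and Fernandes, Guerre and Horta (2021) extended them to regression. These are the closest results to ours, but they are expansions for a fixed smooth error density, a fixed dimension and a growing sample. Nonasymptotic work bounds the error of each estimator from above (Flores, 2015; d'Orsi, Novikov and Steurer, 2021; He et al., 2023), and such bounds cannot order two risks.

We compare the exact risks. With normal covariates, the answer is no in the settings described below, even if the errors are skewed, dependent or chosen in advance by an adversary. The size of the adjustment can also be selected without knowing anything about the errors. We know of no earlier domination result of this kind for regression quantiles.

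Section 2 describes the adjustment and its dual. Section 3 contains the main theorems and examines their scope. Section 4 treats classification, and Section 5 gives an application to sparse recovery. Section 6 lists what remains open. The longer proofs are collected in the Appendix.

## 2. Adjusted Modeling Procedures

### 2.1 Adjustment of the Check Loss

Let $Y=\iota\alpha\mathbf 1+X\beta+\varepsilon$, where $X$ is $n\times p$ with rows $x_i^\top$, and $\iota\in\{0,1\}$ indicates whether there is an intercept. For $0<q<1$, write $\rho_q(r)=qr_++(1-q)r_-$. For $h>0$, the adjusted estimator $\hat\beta_h$ is obtained by minimizing

$$
\sum_{i=1}^n\rho_q(y_i-\iota\alpha-x_i^\top\beta-\gamma_i)+\frac h2\sum_{i=1}^nJ(\gamma_i/h) \tag{1}
$$

over $(\alpha,\beta,\gamma)$. The standard estimator, which has $\gamma=0$, is denoted by $\hat\beta_0$.

Unless stated otherwise, $J$ is either the ridge penalty $J(\gamma)=\gamma^2$ or LMJ's asymmetric penalty

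$$
J(\gamma)=\frac{q}{1-q}\gamma_+^2+\frac{1-q}{q}\gamma_-^2 .
$$

In their notation, $h=1/\lambda_\gamma$. At $q=1/2$ the two penalties agree, and $\hat\beta_h$ is Huber's (1964) estimator with bending constant $h/2$.

### 2.2 Dual Solutions

The dual of the standard problem maximizes $Y^\top\psi$ over

$$
K(X)=\{\psi\in[q-1,q]^n:\ X^\top\psi=0,\ \iota\mathbf 1^\top\psi=0\}.
$$

Up to a shift, the solution is the vector of regression rank scores (Gutenbrunner and Jurečková, 1992). Its entries equal $q$ at positive residuals and $q-1$ at negative residuals.

Let $\theta$ be the inverse function of $J'/2$, applied coordinatewise. For the ridge penalty, $\theta(a)=a$. The optimality conditions for (1) say that, for some $\psi$,

$$
\hat\gamma=h\theta(\psi),\quad\text{and the fit and }\psi\text{ solve the standard primal and dual problems for }Y-\hat\gamma. \tag{2}
$$

For the ridge penalty, the minimum of (1) equals the maximum of $Y^\top\psi-h\|\psi\|^2/2$ over $K(X)$. The following property of such problems is used in Sections 3.4 and 4.

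**Proposition 1.** *Let $K$ be compact and convex with $0\in K$, and suppose that $\max_K z^\top\psi>0$. For $h\ge0$, let $\psi_h$ maximize $z^\top\psi-h\|\psi\|^2/2$ over $K$. Then $\psi_h\neq0$, and $z^\top\psi_h/\|\psi_h\|$ is nondecreasing in $h$.*

*Proof.* Small multiples of $\psi_0$ give a positive objective, so $\psi_h\ne0$. For $h<h'$, adding the two optimality inequalities gives $\|\psi_{h'}\|\le\|\psi_h\|$. Thus $\psi_h\|\psi_{h'}\|/\|\psi_h\|$ lies in $K$ and has the same norm as $\psi_{h'}$. Its inner product with $z$ is therefore at most $z^\top\psi_{h'}$. ∎

## 3. Regression

We measure the error in the slopes by $\|b\|_\Sigma=(b^\top\Sigma b)^{1/2}$, treating the intercept as a nuisance parameter. Our conditions are as follows.

- **(C-1)** The $x_i$ are independent $N_p(0,\Sigma)$, with $\Sigma$ positive definite and unknown.
- **(C-2)** The vector $\varepsilon$ is independent of $X$. With positive probability, it is not a multiple of $\iota\mathbf 1$.
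- **(C-3)** $m:=n-p-\iota\ge2$.

Condition (C-2) allows $\varepsilon$ to be a fixed vector, and its second part only excludes noiseless data. When $\iota=1$, a nonzero mean for $x_i$ would change nothing.

### 3.1 Arbitrary Errors

We consider three settings.

- **(S-1)** No intercept, $q=1/2$, and any $p$.
- **(S-2)** An intercept, any $q$, $p=1$, and either penalty.
- **(S-3)** An intercept, any $q$, $p\ge2$, and the ridge penalty.

In (S-3) the adjustment is controlled by a switch $\delta\in\{0,1\}$ computed from the standard fit. Set $\delta=1$ if that fit interpolates exactly $p+1$ cases and their dual values $a_j$, with average $\bar a$, satisfy

$$
q-1<2\bar a-a_j<q\quad\text{for every }j.
$$

Otherwise set $\delta=0$. In (S-1) and (S-2) there is no switch, and we put $\delta\equiv1$.

Call $\ell:[0,\infty)\to\mathbb R$ a *bounded criterion* if it is nondecreasing, nonconstant and continuously differentiable, with $\ell'(0)=0$ and with $\ell$ and $\ell'$ bounded.

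**Theorem 2.** *Assume (C-1)–(C-3) in any of the three settings. Let $\ell$ be a bounded criterion, or let $\ell(r)=r^2$ and $E\|\varepsilon\|^2<\infty$. Then*

$$
\frac{d}{dh}\,E\,\ell\big(\|\hat\beta_{h\delta}-\beta\|_\Sigma\big)\Big|_{h=0+}
$$

*exists and is strictly negative.*

The reason is a reflection. For small $h$, the fit moves in a direction determined by the dual values of the interpolated cases. Reflecting those values reverses the direction. Of the two mirror images, the one that moves the fit toward $\beta$ on average also pushes all other residuals further onto their required sides of zero. It is therefore the more probable one. The switch ensures that both images are feasible.

The range of helpful values of $h$ in Theorem 2 depends on the errors. To remove this dependence, we follow LMJ in taking $h$ proportional to an estimate of scale.

- **(C-4)** The scale $\hat\sigma$ is a continuous function of the $n$ absolute residuals of the standard fit. It is homogeneous of degree one, nondecreasing in each argument, and positive whenever at least $m$ arguments are positive.

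Examples are the mean absolute residual and the median of the $m$ largest absolute residuals.

**Theorem 3.** *Assume (C-1)–(C-4) in any of the three settings. There are $c_0,\eta>0$, depending only on $n,p,q$, the setting, the penalty and the scale function, with the following property. If $0<c\le c_0$ and $\hat h=c\,\delta\hat\sigma$, then for every value of $\varepsilon$ and all $\alpha,\beta,\Sigma$,*

$$
E\big\{\|\hat\beta_{\hat h}-\beta\|_\Sigma^2\mid\varepsilon\big\}\le(1-\eta c)\,E\big\{\|\hat\beta_0-\beta\|_\Sigma^2\mid\varepsilon\big\}.
$$

*The expectation on the right is at most a constant times $\|\varepsilon\|^2$, and it is positive unless $\varepsilon$ is a multiple of $\iota\mathbf 1$.*

Thus one estimator strictly dominates $\hat\beta_0$ under every error law in (C-2) with finite second moments. Both theorems are proved in the Appendix.

### 3.2 Scope of the Results

For the median, neither the quadratic penalty nor equal covariate scales are essential.

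**Proposition 4.** *In setting (S-1), Theorem 2 remains true when the $x_i$ are independent $N_p(0,\omega_i^2\Sigma)$ for arbitrary constants $\omega_i>0$, and $J$ is any even, strictly convex, differentiable function with unbounded derivative.*

Unequal scales allow cases of high leverage. General penalties cover convolution smoothing with any symmetric kernel that is positive exactly on $(-1,1)$. To see this, take $J'=2\mathcal K-1$ on $[-1,1]$, where $\mathcal K$ is the distribution function of the kernel.

Symmetry of the design is not enough. In (S-1), let $p=1$, $\beta=0$, $\varepsilon=(2,6,0)^\top$ and $X=(\pm2,\pm3,\pm2)^\top$, with independent fair signs. For small $h$, $|\hat\beta_h|$ equals $1+h/8$ if the first two signs agree, and $h/8$ otherwise. The risk increases.

The switch cannot be omitted from Theorem 2 either.

**Proposition 5.** *In setting (S-3), under (C-1) and (C-3), there are a fixed $\varepsilon$ and a bounded criterion $\ell$ for which $E\,\ell(\|\hat\beta_h-\beta\|_\Sigma)$ has a positive derivative at $h=0+$.*

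These two propositions are also proved in the Appendix.

### 3.3 Many Covariates

Consider (S-1) with i.i.d. errors satisfying $P(\varepsilon_1=0)=0$, and let $p/n\to\kappa\in(0,1)$. Let $\rho$ be the loss obtained by minimizing over $\gamma$ in (1), with $\rho=\rho_{1/2}$ when $h=0$. Put $\varphi_c(z)=z-\operatorname{prox}_{c\rho}(z)$.

It is known that $\|\hat\beta_h-\beta\|_\Sigma\to r(h)$ in probability, where $(r,c)$ is the unique positive solution of

$$
E\,\varphi_c(\varepsilon_1+rg)^2=\kappa r^2,\qquad E\,\varphi_c'(\varepsilon_1+rg)=\kappa, \tag{3}
$$

and $g$ is an independent standard normal variable. The equations are due to El Karoui et al. (2013) and Donoho and Montanari (2016). The form used here follows from Thrampoulidis, Abbasi and Hassibi (2018) and Bellec and Koriyama (2023, Theorem 2.1).

Bean et al. (2013) found that median regression is suboptimal in this regime even for Laplace errors. In fact, a small adjustment improves it for every such error law.

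**Proposition 6.** *For every $\kappa\in(0,1)$ and every error law without an atom at zero, $r'(0+)<0$.*

*Proof.* Here $\varphi_c(z)$ is $c/(c+h)$ times $z$ winsorized at $\pm(c+h)/2$. Put $u=1/r$, $k=(c+h)u/2$ and $Z=u\varepsilon_1+g$, and define

$$
F=P(|Z|<k),\qquad M=E\min(Z^2,k^2),\qquad A=E\{\varepsilon_1Z;\,|Z|<k\}.
$$

Given $\varepsilon_1$, the mean of $Z\,1\{|Z|<k\}$ has the sign of $\varepsilon_1$, so $A>0$. The decay of the normal density makes $F$ and $M$ continuously differentiable in $u,k>0$, without moment assumptions. We have $\partial_uM=2A>0$, $\partial_kM=2k(1-F)>0$ and $\partial_uF<0$. System (3) becomes

$$
\kappa M=F^2,\qquad h=2k(1-\kappa/F)/u.
$$

At the solution for $h=0$, we have $F=M=\kappa$. Integration by parts gives $E\{gZ;|Z|<k\}=F-k\,\partial_kF$. At that solution, therefore,

$$
\frac{k}{2\kappa}\,\partial_k(\kappa M-F^2)=k^2(1-F)-k\,\partial_kF=E\{gZ-Z^2;|Z|<k\}=-uA<0 .
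$$

Since $\partial_u(\kappa M-F^2)>0$, the first equation locally defines $u(k)$ with $u'>0$. Along this curve $F^2=\kappa M$ has a positive derivative, and hence so does $h$ at the starting point. By uniqueness in (3), $r(h)=1/u(k)$ for small $h\geq0$. ∎

### 3.4 Normal Errors

LMJ also observed that, for the median with normal errors, mean squared error keeps falling as the adjustment widens. For the slopes, this holds in stochastic order, at every quantile and without a switch.

**Theorem 7.** *Assume (C-1)–(C-3) with $\varepsilon\sim N_n(0,\sigma^2I)$. Use the ridge penalty, with any $q$, $p$ and $\iota$. For every $x_0\in\mathbb R^p$, the variable $|x_0^\top(\hat\beta_h-\beta)|$ is stochastically nonincreasing in $h\in[0,\infty)$.*

*Proof.* By equivariance, take $\Sigma=I$, $\alpha=0$, $\beta=0$ and $x_0=(1,0,\dots,0)^\top$. Write $X=[w,W]$, fix $u>0$, and put $z=\varepsilon-uw$. Let $\psi_h$ be as in Proposition 1 with $K=K(W)$. It is almost surely unique and nonzero, also for $h=0$.

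After minimization over the other parameters, the objective is convex in $\beta_1$ and has derivative $-w^\top\psi_h$ at $\beta_1=u$. Given $(z,W)$, the vector $w$ is normal with mean $-uz/(\sigma^2+u^2)$ and covariance $\sigma^2I/(\sigma^2+u^2)$. Consequently,

$$
P(\hat\beta_{h,1}>u)=P(w^\top\psi_h>0)=E\,\Phi\left(-\frac{u}{\sigma\sqrt{\sigma^2+u^2}}\,\frac{z^\top\psi_h}{\|\psi_h\|}\right).
$$

This is nonincreasing in $h$ by Proposition 1. Changing the sign of $w$ shows that the other tail has the same probability. ∎

## 4. Classification

Let the pairs $(x_i,y_i)$ be i.i.d., with $y_i=\pm1$ equally likely and $x_i\mid y_i\sim N_p(y_i\mu,\Sigma)$. Assume $n>p\ge2$. A margin-based method minimizes $\sum_i g(y_ix_i^\top\beta)$ and classifies $x_0$ by the sign of $x_0^\top\hat\beta$. We fit no intercept and put no penalty on $\beta$.

Let $\mathcal G$ consist of the hinge loss $g_0(\tau)=(1-\tau)_+$ and all nonnegative, convex, nonincreasing, differentiable $g$ with $g'(0)<0$. It contains the logistic, exponential and squared hinge losses, and LMJ's linearized deviance. It also contains their adjusted hinge loss

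$$
g_h(\tau)=\min_\gamma\{(1-\tau-\gamma)_++\gamma^2/(2h)\}.
$$

Call the sample separable if some $\beta\neq0$ makes every margin nonnegative. The loss then fails to determine a rule, so we require all methods to return the same such $\beta$, for example the maximum margin direction.

Lee and Wang (2015) compared several of these losses through asymptotic efficiencies. Mai and Liao (2019) showed that the nonmonotone square loss is optimal when $p$ and $n$ grow proportionally. The ratio $\mathbf 1^\top\psi/\|\psi\|$ below also governs their limiting error. Here it gives an exact comparison.

**Theorem 8.** *Fix $x_0$ off the Bayes boundary, and let $\pi(g)$ be the probability that the fitted rule disagrees with the Bayes rule at $x_0$. Then $\pi(g_h)$ is nonincreasing in $h\ge0$, and the squared hinge loss minimizes $\pi$ over $\mathcal G$. The same statements hold for the expected error rate.*

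*Proof.* Transform so that $\Sigma=I$ and $x_0$ is a positive multiple of the first coordinate vector. Write the matrix with rows $y_ix_i^\top$ as $[w,W]$. Then $w\sim N_n(\mu_1\mathbf 1,I)$ independently of $W$, and the Bayes label is $\operatorname{sgn}\mu_1$. If $W$ alone is separable, all methods coincide. So condition on a nonseparable $W$.

The problem using only $W$ has a minimizer $\beta'$ and a multiplier $\psi$, with $-\psi_i\in\partial g((W\beta')_i)$ and $W^\top\psi=0$. We have $\psi\ge0$, and $\psi\ne0$ because some margin is nonpositive. The multiplier is almost surely unique. For differentiable $g$, the gradient is constant on the solution set. For the hinge, at most $p-1$ margins equal one, and $W^\top\psi=0$ determines the corresponding entries. In particular, $w^\top\psi\ne0$ almost surely.

We claim that $\hat\beta_1$ has the sign of $w^\top\psi$.

- If the full sample is separable, then $\hat\beta_1\neq0$ and $\hat\beta_1w^\top\psi=\psi^\top[w,W]\hat\beta\ge0$.
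- Otherwise, the subgradient inequality at $(0,\beta')$ gives $\hat\beta_1w^\top\psi\ge0$. If $\hat\beta_1$ were zero, the multiplier of the full problem would equal $\psi$, forcing $w^\top\psi=0$.

The conditional probability of disagreement is thus $\Phi(-|\mu_1|\,\mathbf 1^\top\psi/\|\psi\|)$.

For $g_h$, the multiplier maximizes $\mathbf 1^\top\psi-h\|\psi\|^2/2$ over $\{\psi\in[0,1]^n:W^\top\psi=0\}$, so Proposition 1 applies. For the squared hinge, the multiplier is proportional to $\psi^*=(\mathbf 1-W\beta^*)_+$, where $\beta^*$ is the corresponding minimizer. Every $\psi\ge0$ with $W^\top\psi=0$ satisfies

$$
\mathbf 1^\top\psi=(\mathbf 1-W\beta^*)^\top\psi\le\|\psi^*\|\,\|\psi\|,
$$

with equality at $\psi=\psi^*$. This proves optimality. Finally, the expected excess error is the integral of $\pi$ over $x_0$ against a nonnegative weight that does not depend on $g$. ∎

In particular, the squared hinge loss is at least as accurate as logistic regression at every sample size, although the logistic model is correct here.

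## 5. Application

Suppose that we observe $Ax$, where $x\in\mathbb R^n$ is unknown and $A$ is an $m\times n$ standard normal matrix with $2\le m<n$. Basis pursuit returns the minimizer $\hat x_0$ of $\|z\|_1$ subject to $Az=Ax$. Let $\hat x_h$ instead minimize the sum of Huber losses with bending constant $h/2$. This replacement is used as a computational approximation (Becker, Bobin and Candès, 2011). It can also improve accuracy, however sparse the signal.

**Proposition 9.** *There are $c_0,\eta>0$, depending only on $m$ and $n$, such that for $0<c\le c_0$ and $\hat h=c\|\hat x_0\|_1$,*

$$
E\|\hat x_{\hat h}-x\|^2\le(1-\eta c)\,E\|\hat x_0-x\|^2\quad\text{for every }x\in\mathbb R^n.
$$

*Proof.* We use the correspondence with $\ell_1$ regression of Candès and Tao (2005). The null space of $A$ has the law of the column space of an $n\times p$ standard normal matrix $X$, with $p=n-m$. In setting (S-1) with $\beta=0$ and $\varepsilon=x$, the residual vector is $\hat x_h$. So $x-\hat x_h=X\hat\beta_h$, which depends on $X$ only through its column space, as does $\hat h$.

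That space is independent of $X^\top X$. By rotational invariance, the conditional mean of $X(X^\top X)^{-2}X^\top$ is a multiple of the projection onto it, with trace $p/(m-1)$. Hence $E\|X\hat\beta\|^2=(m-1)E\|\hat\beta\|^2$ for both estimators, and Theorem 3 applies. ∎

## 6. Discussion

Large-sample arguments for smoothing the check loss rely on a smooth error density. Our results show that the randomness of a normal design is enough to produce a gain at every sample size.

Three limitations remain. First, $c_0$ comes from a compactness argument and may be very small. Theorem 3 establishes inadmissibility, but it does not justify a particular tuning rule. Second, the results concern slopes, so they do not address the bias that the adjustment can introduce in the intercept. Third, Proposition 5 shows that the switch is needed for general criteria, but we do not know whether it is needed for squared error alone.

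## Appendix

The proofs combine two familiar devices with a reflection argument. One is summation over sets of interpolated cases (Koenker and Bassett, 1978). The other is linearity of the Huber path near zero (Madsen and Nielsen, 1993).

### Proof of Theorems 2 and 3

By equivariance, take $\Sigma=I$, $\alpha=0$ and $\beta=0$. Let $V=\{\psi\in\mathbb R^n:\iota\mathbf 1^\top\psi=0\}$. We condition on $\varepsilon$ and write $b_h(\varepsilon)$ for $\hat\beta_h$. Projecting $\varepsilon$ on $V$ changes neither slopes nor residuals, so we may assume $0\neq\varepsilon\in V$. Constants $C$ do not depend on $X$, $\varepsilon$ or $h$.

**Step 1: The path near zero.** Almost surely, any $p+\iota$ rows of the design, including the intercept column if present, are linearly independent.

Also, every point of $K(X)$ almost surely has at least $p+\iota$ coordinates in $(q-1,q)$. Indeed, the vectors in $V$ with $m+1$ coordinates fixed at given endpoints form a $(p-1)$-dimensional affine space missing the origin. The map $X^\top$ is almost surely injective on its span.

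By complementary slackness, the standard fit is then unique for every response. So is the adjusted fit, since (1) is strictly convex in $\gamma$. Each vertex of $K(X)$ has exactly $p+\iota$ interior coordinates.

A *pattern* is a set $B$ of $p+\iota$ cases together with a vector $s\in\{q-1,q\}^{B^c}$. Given a pattern, let the $p$ columns of $Q$ be an orthonormal basis of the vectors in $V$ supported on $B$. Let $v$ equal $s$ off $B$ and equal $\bar a=-\iota\sum_is_i/(p+1)$ on $B$. Then $v\in V$ and $Q^\top v=0$. Define

$$
G=Q^\top X,\quad \xi=X^\top v,\quad t=-G^{-\top}\xi,\quad e=Q^\top\varepsilon,\quad b=G^{-1}e,
$$

and put $\nu=\|v\|$, $r=\|b\|$ and $\tau=t^\top e$.

The only vector in $V$ that equals $s$ off $B$ and satisfies $X^\top\psi=0$ is $\psi=v+Qt$. It is a vertex of $K(X)$ exactly when $t$ belongs to the bounded open convex set

$$
T=\{t:(v+Qt)_i\in(q-1,q)\text{ for all }i\in B\}.
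$$

We retain only patterns with $T\ne\emptyset$, or equivalently $q-1<\bar a<q$.

The fit interpolating $B$ has slope $b$. Its other residuals are $z=\Pi(\varepsilon-Xb)$, where $\Pi y=(y_i-\iota\bar y_B)_{i\notin B}$ and $\bar y_B$ is the average over $B$. The vertex is optimal exactly when $s_iz_i\ge0$ for all $i\notin B$.

It follows that $b_0(\cdot)$ is linear on each of finitely many closed convex cones covering $\mathbb R^n$. It is therefore Lipschitz with constant $\Gamma_1=\max\|G^{-1}\|$, the maximum being over vertices.

Let $1/\Gamma_2$ be the smallest singular value of the projection of $X$ on $V$. Comparison with the zero fit bounds the standard residuals by $C\|\varepsilon\|$, so $\|b_0(\varepsilon)\|\le C\Gamma_2\|\varepsilon\|$. Together with (2), this gives

$$
\|b_h-b_0\|\le C\Gamma_1h,\qquad \|b_h\|\le C\Gamma_2(\|\varepsilon\|+h). \tag{4}
$$

For a pattern with $e\ne0$, let $A_{B,s}$ be the event that $t\in T$ and $s_iz_i>0$ for all $i\notin B$. Given the rows in $B$, each $z_i$ has a continuous law because $b\neq0$. These events therefore partition $\{b_0\ne0\}$ up to a null set.

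On $A_{B,s}$, the same vertex is optimal for all nearby responses. Hence (2) gives

$$
b_h(\varepsilon')=G^{-1}Q^\top\{\varepsilon'-h\theta(\psi)\}\quad\text{for }(\varepsilon',h)\text{ near }(\varepsilon,0). \tag{5}
$$

For these responses, $\delta=1\{t\in T_0\}$, where $T_0=T\cap(-T)$. In (S-3) this is the definition of $\delta$. In (S-1), $T=-T$ because the box is symmetric. In (S-2), $T=-T$ because changing the sign of $t$ exchanges the two dual values $a_1,a_2$.

Finally, $Q^\top\theta(\psi)=\zeta(t)t$, with $\zeta$ positive, bounded and even. For the ridge penalty, $\zeta=1$. In (S-2), $\zeta=\{\theta(a_1)-\theta(a_2)\}/(a_1-a_2)$.

**Step 2: The interpolated cases.** Fix a pattern with $e\ne0$, and put $\Lambda=I+tt^\top/\nu^2$. We claim that $(t,r)$ has density

$$
C\nu^{-p}\Big(1+\frac{\|t\|^2}{\nu^2}\Big)^{-(p+1)/2}\,\frac{e^\top\Lambda e}{r^3}\exp\Big(-\frac{e^\top\Lambda e}{2r^2}\Big), \tag{6}
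$$

and that

$$
\text{given }(t,r),\text{ the law of }G^{-\top}b\text{ is symmetric about }\ \frac{r^2\Lambda e}{e^\top\Lambda e}. \tag{7}
$$

The matrix $G$ is standard normal and independent of $\xi\sim N_p(0,\nu^2I)$. Thus $S=GG^\top$ is Wishart $W_p(p,I)$, and $t\mid S\sim N_p(0,\nu^2S^{-1})$. Their joint density is proportional to $\exp\{-\operatorname{tr}(\Lambda S)/2\}$. So $t$ has density proportional to $|\Lambda|^{-(p+1)/2}$. Given $t$, the matrix $N=\Lambda^{1/2}S\Lambda^{1/2}$ is $W_p(p+1,I)$.

Put $f=\Lambda^{1/2}e$. Then $r^2=f^\top N^{-1}f$ and $G^{-\top}b=\Lambda^{1/2}N^{-1}f$. For $N\sim W_p(d,I)$, the ratio $\|f\|^2/f^\top N^{-1}f$ is $\chi^2_{d-p+1}$ (Muirhead, 1982, Section 3.2). Here it is $\chi^2_2$, which proves (6).

Now conjugate $N$ by the orthogonal map that fixes $f$ and negates $f^\perp$. This preserves the law of $N$ and the value of $r$. It reflects $N^{-1}f$ about $r^2f/\|f\|^2$, which proves (7).

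Apply the $\chi^2_2$ representation with coordinate vectors in place of $e$. Since $T$ is bounded, we obtain $E\Gamma_1^k<\infty$ for $0<k<2$. Also, $\Gamma_2^2$ is at most a sum of $p$ reciprocals of $\chi^2_{m+1}$ variables, so $E\Gamma_2^k<\infty$ for $0<k<3$. Hölder's inequality with exponents $5/3$ and $5/2$ yields

$$
E\,\Gamma_1\Gamma_2<\infty. \tag{8}
$$

**Step 3: The other cases.** Let $P_0$ project onto the orthogonal complement of $v$ and the columns of $Q$. Then

$$
X=QG+v\xi^\top/\nu^2+P_0X,
$$

and $P_0X$ is independent of $(G,\xi)$. We have $\xi^\top b=-\tau$, $\Pi Q=0$ and $\Pi v=s-\bar a\mathbf 1$. Given $(G,\xi)$, therefore,

$$
z\ \overset{d}{=}\ \Pi\varepsilon+\frac{\tau}{\nu^2}(s-\bar a\mathbf 1)-r\,\Pi P_0g,\qquad g\sim N_n(0,I). \tag{9}
$$

The map $\Pi$ is onto $\mathbb R^m$, and $s^\top\Pi y=v^\top y$ for every $y$. Hence (9) is a normal law with full support on the hyperplane $\{z:s^\top z=v^\top\varepsilon+\tau\}$.

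Let $H=1$ for Theorem 2 and $H=\hat\sigma$ for Theorem 3, where $\hat\sigma$ is evaluated at the residuals of the fit interpolating $B$. Define

$$
w(r,\tau)=E\big[H\,1\{s_iz_i>0\text{ for all }i\notin B\}\mid G,\xi\big].
$$

Each $s_i-\bar a$ has the sign of $s_i$. Increasing $\tau$ in (9) therefore increases every $s_iz_i$. By the monotonicity of $H$, the function $w$ is nondecreasing in $\tau$. Furthermore,

$$
w(r,\tau)>w(r,-\tau)\quad\text{if }\tau>0\text{ and }v^\top\varepsilon+\tau>0. \tag{10}
$$

To see this, note that the hyperplane then meets the open orthant $\{z:s_iz_i>0\text{ for all }i\}$ in an open simplex of dimension $m-1\ge1$, on which $H>0$. Points of the simplex close enough to a facet leave the orthant when $\tau$ is replaced by $-\tau$. They have positive probability.

**Step 4: The expected derivative.** Define

$$
D(\varepsilon)=-E\Big\{H\delta\,\frac{d}{dh}\ell(\|b_h\|)\Big|_{h=0+}\Big\}.
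$$

On $\{b_0=0\}$, the derivative is zero by (4) and $\ell'(0)=0$. On $A_{B,s}$, by (5), it equals $-r^{-1}\ell'(r)\zeta(t)\,t^\top G^{-\top}b$. It is integrable by (4) and Step 2.

Condition first on $(G,\xi)$ and then on $(t,r)$. Using (6), (7) and $t^\top\Lambda e=\tau(1+\|t\|^2/\nu^2)$, we obtain

$$
D(\varepsilon)=\sum_{B,s:\,e\ne0}\frac{C}{\nu^{p}}\int_0^\infty\!\!\int_{T_0}\frac{\ell'(r)}{r^2}\,\frac{\zeta(t)\,\tau\,w(r,\tau)}{(1+\|t\|^2/\nu^2)^{(p-1)/2}}\exp\Big(-\frac{\|e\|^2+\tau^2/\nu^2}{2r^2}\Big)\,dt\,dr. \tag{11}
$$

The set $T_0$ is symmetric, and every factor other than $\tau w(r,\tau)$ is even in $t$. We may thus replace that factor by

$$
\tfrac12\,\tau\{w(r,\tau)-w(r,-\tau)\}\ge0.
$$

Every term in (11) is therefore nonnegative.

**Step 5: Strict positivity.** It suffices to find a pattern with $e\ne0$ and a point $t\in T_0$ with $\psi^\top\varepsilon=v^\top\varepsilon+\tau>0$. Changing the sign of $t$ if $\tau<0$, and then perturbing it, gives an open subset of $T_0$ on which (10) holds for all $r$. Since $\ell'>0$ on some interval, $D(\varepsilon)>0$ follows.

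In (S-1) and (S-2), we have $b_0\ne0$ whenever the first column of $X$ is close enough to $\varepsilon$. So some $A_{B,s}$ has positive probability. On that event, $t\in T=T_0$ and $\psi^\top\varepsilon=s^\top z>0$.

In (S-3), a pattern with $k$ entries equal to $q-1$ has $\bar a=(k-mq)/(p+1)$. As $k$ runs from $0$ to $m$, these values pass from negative to positive in steps of at most $1/3$. So we can choose $k$ with $(q-1)/2<\bar a<q/2$, and then choose $d$ with

$$
|\bar a|<d<\min(q-\bar a,\ \bar a+1-q).
$$

Order the cases so that $\varepsilon_1\le\dots\le\varepsilon_n$. Let $\psi$ consist of $k$ entries $q-1$, then the $p+1$ entries $(\bar a-d,\bar a,\dots,\bar a,\bar a+d)$, and then $m-k$ entries $q$. Every permutation of $\psi$ defines a pattern and a point of its $T_0$. Both $\psi$ and $\varepsilon$ are nondecreasing and nonconstant, and $\sum_i\psi_i=0$. Chebyshev's sum inequality gives $\psi^\top\varepsilon>0$.

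If $\varepsilon$ is nonconstant on the middle block $B$, then $e\neq0$ and we are done. Otherwise, let $\varepsilon_*$ be its value there. Every term of $\psi^\top\varepsilon=\sum_i\psi_i(\varepsilon_i-\varepsilon_*)$ is nonnegative. Choose $j$ with $\varepsilon_j\ne\varepsilon_*$, and exchange $\psi_j$ with whichever of $\bar a\pm d$ has the sign of $\varepsilon_j-\varepsilon_*$. The sum stays positive, and the new pattern has $e\ne0$.

**Step 6: Theorem 2.** By (4), the difference quotients for $h\le1$ are bounded by $C\Gamma_1$ for a bounded criterion. For squared error, they are bounded by $C\Gamma_1\Gamma_2(1+\|\varepsilon\|)$. By Step 2 and dominated convergence, the derivative of the risk is $-E\,D(\varepsilon)$, where $D(0)=0$. This is negative by Step 5 and (C-2).

**Step 7: Theorem 3.** Take $\ell(r)=r^2$, and write $R(c,\varepsilon)=E\|b_{c\delta\hat\sigma}(\varepsilon)\|^2$. This is positively homogeneous of degree two in $\varepsilon$, so we restrict $\varepsilon$ to the unit sphere of $V$. There $\hat\sigma\le C$.

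Take any sequences $c_k\downarrow0$ and $\varepsilon_k\to\varepsilon$ on the sphere. Let $h_k$ be the value of $c_k\delta\hat\sigma$ for the response $\varepsilon_k$, and put

$$
U_k=c_k^{-1}\big\{\|b_{h_k}(\varepsilon_k)\|^2-\|b_0(\varepsilon_k)\|^2\big\}.
$$

By (4), $|U_k|\le C\Gamma_1\Gamma_2$ once $c_k\le1$. On $\{b_0(\varepsilon)=0\}$,

$$
|U_k|\le C\Gamma_1^2(\|\varepsilon_k-\varepsilon\|+c_k)\to0.
$$

On each event $A_{B,s}$ for $\varepsilon$, formula (5) eventually applies, the switch is eventually constant, and $\hat\sigma$ converges. So $U_k$ converges almost surely to the variable inside the expectation defining $D(\varepsilon)$. By (8), $EU_k\to-D(\varepsilon)<0$.

The sphere is compact, so

$$
\limsup_{c\downarrow0}\ \sup_{\varepsilon}\ \frac{R(c,\varepsilon)-R(0,\varepsilon)}{c}<0.
$$

Hence there are $c_0,\eta'>0$ with $R(c,\varepsilon)\le R(0,\varepsilon)-\eta'c$ on the sphere for all $c\le c_0$. In particular, $R(0,\varepsilon)>0$. Since $R(0,\varepsilon)\le CE\Gamma_2^2<\infty$, the theorem follows. ∎

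### Proof of Proposition 4

Divide $x_i$ and $\varepsilon_i$ by $\omega_i$, and multiply $\psi_i$ by $\omega_i$. The design becomes standard normal, and the dual box becomes $\prod_i[-\omega_i/2,\omega_i/2]$. Take the columns of $Q$ to be coordinate vectors.

Steps 1–3 are unchanged, except that $\zeta(t)t$ is replaced by the vector $\vartheta$ with entries $\vartheta_j=\theta(t_j/\omega_j)/\omega_j$. Each $\vartheta_j$ is odd in $t_j$ and has its sign. After pairing $t$ with $-t$, the inner integral in Step 4 is $\ell'(r)$ times a positive multiple of

$$
\int_T\big\{\vartheta^\top e+\tau\,\vartheta^\top t/\nu^2\big\}\,\Delta(\tau)\,\chi(t)\,dt,
$$

where

$$
\chi(t)=(1+\|t\|^2/\nu^2)^{-(p+1)/2},\qquad \Delta(\tau)=\exp\{-\tau^2/(2\nu^2r^2)\}\{w(r,\tau)-w(r,-\tau)\}.
$$

The function $\Delta$ is odd and is nonnegative on $(0,\infty)$. So the second term in braces contributes a nonnegative amount. By Step 5, this amount is positive for some pattern.

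For the first term, fix $j$ and $t_j$. In the remaining coordinates, the measure $\chi1_T\,dt$ is a mixture of uniform measures on centrally symmetric convex sets. By Brunn's theorem on sections of convex bodies, $\sum_{i\ne j}e_it_i$ is symmetric and unimodal under this measure. Its law is thus a mixture of uniform laws on intervals $[-u,u]$, with $u\ge0$. For $a\ge0$,

$$
\int_{a-u}^{a+u}\Delta=\int_{|a-u|}^{a+u}\Delta\ge0 .
$$

Hence the integral of $\Delta(\tau)\chi(t)$ over the remaining coordinates is zero or has the sign of $e_jt_j$. That is also the sign of $e_j\vartheta_j$, so the first term contributes a nonnegative amount too. Step 6 completes the proof. ∎

### Proof of Proposition 5

Without the switch, the derivative of the risk is $-D(\varepsilon)$, where $D$ is given by (11) with $T$ in place of $T_0$ and $H=\zeta=1$.

Choose a pattern with $T\neq\emptyset$ and $\bar a\ne q-1/2$. If the value of $k$ from Step 5 gives equality, a neighboring value will do. The distances from $\bar a$ to the two endpoints are then unequal, say $d_1<d_2$. Take $d_1<d<\min(d_2,pd_1)$. Exactly one of the vectors $\bar a\mathbf 1\pm(d,-d/p,\dots,-d/p)$ lies in $(q-1,q)^{p+1}$. So the open convex sets $T$ and $-T$ differ.

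Consider the odd function

$$
F(e)=\int_T (t^\top e)\exp\{-(t^\top e)^2/(2\nu^2)\}\,(1+\|t\|^2/\nu^2)^{-(p-1)/2}\,dt .
$$

If $F$ vanished identically, its power series would show that the compactly supported measure $(1+\|t\|^2/\nu^2)^{-(p-1)/2}1_T\,dt$ has all moments of odd order equal to zero. The measure would then be symmetric, contradicting $T\ne-T$. So $F(e)<0$ for some $e$.

Choose $\ell'$ supported so close to $r=1$ that the term of (11) for this pattern, with $w$ replaced by one, is negative. Let $\varepsilon=Qe$ on $B$, and let $\varepsilon_i=Li\operatorname{sgn}(s_i)$ for $i\notin B$. As $L\to\infty$:

- for the chosen pattern, $w\to1$ by (9);
- for other patterns with the same $B$, $w\to0$;
- for patterns with a different $B$, the corresponding $\|e\|$ tends to infinity, so their terms tend to zero.

By dominated convergence, $D(\varepsilon)<0$ for large $L$. ∎
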